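# THE EXACT GENERIC UNIQUENESS BOUND FOR THE CANONICAL POLYADIC DECOMPOSITION OF LARGE PARTIALLY HERMITIAN TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an $R$-term Canonical Polyadic Decomposition (CPD) of an $n\times n\times K$ tensor with a partial Hermitian symmetry is generically unique, provided that $n$ exceeds an absolute constant. For every $K\ge2$ the necessary and sufficient condition is $R\le(n-1)^2$ and $R(n+K-1)<n^2K$. First we reduce uniqueness to the existence of a trilinear form with suitable singular points. Next, we construct such a form for few, for moderately many and for many slices. Finally, we show that uniqueness fails on an open set when there are as many parameters as data. The constant is not computed, so finitely many formats remain undecided.

**Key words.** tensor, canonical polyadic decomposition, partial Hermitian symmetry, generic uniqueness, underdetermined mixture, secant variety.

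## 1. Introduction

The CPD with a partial Hermitian symmetry models $K$ covariance matrices of a mixture of $R$ sources observed by $n$ sensors [6]. Sørensen, De Lathauwer, Comon, Icart and Deneire [12, Theorem 8.3] append the conjugate transposes of the slices and arrive at the generic uniqueness condition

$$2R(R-1)\le n^2(n-1)^2\quad\text{and}\quad R\le 2K. \tag{1.1}$$

Domanov and De Lathauwer [7, Theorem 2] relaxed it to $R\le\min(2K,(n-1)^2)$.

Ranks beyond $2K$ can be reached through results on unstructured $n\times n\times2K$ tensors. Counting parameters gives the upper limit $R_*=n^2K/(n+K-1)$. The bounds of Strassen [13] and of Bocci, Chiantini and Ottaviani [2] stop about $\max(n,2K)$ below $R_*$. Taveira Blomenhofer and Casarotti [14] obtain $R\le R_*-2(n+K)+1$. They use a theorem of Massarenti and Mella [11], which needs room for one further term and hence cannot go beyond $R_*-1$.

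Uniqueness for all $R<R_*$ with $R\le(n-1)^2$ has been verified by computer when $2n^2K\le15000$, with the exception $(n,K,R)=(4,2,6)$ [5]. Nonuniqueness over $\mathbb C$ at $R=R_*$, for $K\ge2$, is part of a conjecture of Hauenstein, Oeding, Ottaviani and Sommese [10].

We prove that, for all $n$ above an absolute constant and all $K\geq2$, the partially Hermitian CPD is generically unique if and only if

$$R\le(n-1)^2\quad\text{and}\quad R<\frac{n^2K}{n+K-1}. \tag{1.2}$$

No relation between $K$ and $n$ is assumed. In particular, $K$ may be fixed or of order $n^2$, and no rank is left undecided. The result concerns generic uniqueness and does not provide an algorithm.

The splitting of the third mode into pencils goes back to Strassen [13], and splitting was developed into a general induction in [1]. Collisions of points are also an established tool, see [9]. Here collisions have two uses. Some move a prescribed number of equations from one pencil to the next, which removes the rounding losses. Others leave free parameters, which let us treat a solution of a nearly square system as a generic element of a much larger space.

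The remainder of this section fixes the notation and the model. Section 2 relates uniqueness to singular trilinear forms, and section 3 contains two dimension counts. Section 4 sets up the splitting into pencils. Sections 5, 6 and 7 treat three ranges of $K$. The main theorem is proved in section 8, and section 9 concludes.

### 1.1. Notation

The linear span is written $\langle\cdot\rangle$, the complex conjugate $\bar a$, and the conjugate transpose $a^H$. We put $A=B=\mathbb C^n$ and $C=\mathbb C^p$, where $p=2K$ unless stated otherwise, and

$$d=2n-2,\qquad N=d+p,\qquad u=n^2-R,\qquad \Delta=n^2p-RN=pu-Rd .$$

Condition (1.2) then reads $u>d$ and $\Delta>0$.

In sections 2–7, *generic* means outside a proper algebraic subset. We often use that a matrix depending on an irreducible family of parameters generically has maximal rank if it has maximal rank for one value. Different matrices may be tested at different values. *Large* means larger than an absolute constant, and the constants in $O(\cdot)$ are absolute.

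### 1.2. CPD with a partial Hermitian symmetry

Consider

$$\mathcal X=\sum_{j=1}^R a_j\otimes\bar a_j\otimes w_j,\qquad a_j\in\mathbb C^n,\ w_j\in\mathbb C^K. \tag{1.3}$$

We call (1.3) *unique* if every decomposition of $\mathcal X$ of this form with at most $R$ terms consists of the same terms. As in [7], and as in the argument of [12], the competing decompositions carry the same symmetry. *Generic uniqueness* means uniqueness for Lebesgue almost all $(a_j,w_j)$.

Replacing each slice $X$ by the Hermitian matrices $(X+X^H)/2$ and $(X-X^H)/(2\sqrt{-1})$ turns (1.3) into the equivalent decomposition

$$\sum_{j=1}^R a_j\otimes b_j\otimes c_j,\qquad b_j=\bar a_j,\quad c_j=(\operatorname{Re}w_j,\operatorname{Im}w_j)\in\mathbb R^{p}. \tag{1.4}$$

Until section 8 we let $a_j\in A$, $b_j\in B$ and $c_j\in C$ be unconstrained.

## 2. Link between uniqueness and singular forms

A *point* is a nonzero tensor $x=a\otimes b\otimes c$, and a *form* is a trilinear form on $A\times B\times C$. A form $f$ *vanishes at the pair* $(a,b)$ if $f(a,b,\cdot)=0$. It is *singular at* $x$ if moreover $f(a,\cdot,c)=0$ and $f(\cdot,b,c)=0$. These $p+d$ equations say that $f$ annihilates the tangent space at $x$ to the cone of rank-1 tensors.

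A *solution* of a configuration $(x_1,\dots,x_R)$ is a form that is singular at every $x_j$. The configuration is *regular* if its tangent spaces are independent, that is, if its solutions form a space of dimension $\Delta$.

Let $f$ be singular at $x$, and put $E=A/\langle a\rangle\oplus B/\langle b\rangle$. For $\xi=(\alpha,\beta)\in E$ and $\gamma\in C/\langle c\rangle$ define

$$Q_f(\xi,\gamma)=f(\alpha,b,\gamma)+f(a,\beta,\gamma),\qquad H_f(\xi,\gamma)=f(\alpha,\beta,c)+Q_f(\xi,\gamma).$$

The quadratic form $H_f$ is the Hessian of $f$ at $x$. The bilinear form $Q_f$ is defined on $E\times C$ as soon as $f$ vanishes at $(a,b)$. We call $f$ *rigid at* $x$ if $H_f$ is nondegenerate or $Q_f$ has rank $d$.

The criterion below is a variant of those in [4] and [5, section 2]. It rests on the trisecant lemma.

**LEMMA 2.1.** *If $R\le(n-1)^2$, then $R$ generic rank-1 matrices in $A\otimes B$ are independent, and every rank-1 matrix in their span is a multiple of one of them.*

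*Proof.* See [3, Proposition 2.6]. □

**PROPOSITION 2.2.** *Let $R\le(n-1)^2$. Suppose that some regular configuration has a solution that is rigid at one of its points. Then a sum of $R$ generic points has no other decomposition into at most $R$ points.*

*Proof.* The solutions form a vector bundle over the regular configurations, and rigidity is an open condition. By symmetry there is therefore a dense Zariski open set $\mathcal O$ of regular configurations that satisfy the conclusion of Lemma 2.1 and have a rigid solution at each point.

Let $\Sigma$ be the closure of the set of sums of $R$ points. It has dimension $RN$. A generic $t\in\Sigma$ is a smooth point of $\Sigma$. For dimension reasons, it is neither a sum of fewer points nor the sum of a configuration outside $\mathcal O$.

Let $t=\sum x_j=\sum y_j$. Summation is a local isomorphism onto $\Sigma$ at both configurations. For $\lambda$ near $(1,\dots,1)$ we can thus write

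$$\sum_j\lambda_jx_j=\sum_j y_j(\lambda), \tag{2.1}$$

with $y(\lambda)\in\mathcal O$ holomorphic in $\lambda$. The tangent space of $\Sigma$ at the left-hand side does not depend on $\lambda$. Hence all $y(\lambda)$ have the same solutions.

Differentiating the singularity equations shows that every derivative of $y_j(\lambda)$, taken modulo scaling, is a vector $(\xi,\gamma)$ in the kernel of $H_f$, for each solution $f$. In particular $Q_f(\xi,\cdot)=0$. Choosing $f$ rigid gives $\xi=0$. Thus $y_j(\lambda)=a_j'\otimes b_j'\otimes c_j'(\lambda)$ with $a_j',b_j'$ constant.

By (2.1), each $a_i\otimes b_i$ lies in the span of the $a_j'\otimes b_j'$. Lemma 2.1 shows that these two sets of matrices agree up to scaling, and their independence shows that the terms agree. □

We will find regular configurations near degenerate ones. Suppose that spaces $G(\epsilon)$, $\epsilon\neq0$, have dimension at least $g$ and satisfy a finite list of linear equations whose coefficients are continuous at $\epsilon=0$. The list at $\epsilon=0$ is called a *limit system*. Its solution space has dimension at least $g$. If the dimension equals $g$, then the list has constant rank near $\epsilon=0$. In that case $\dim G(\epsilon)=g$ for small $\epsilon\neq0$, and every solution of the limit system is a limit of elements of $G(\epsilon)$.

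## 3. Two dimension counts

Let $F$ be a vector space, and let $G(\pi)\subseteq F$ be defined by $r$ linear equations that depend polynomially on a parameter $\pi$ in an affine space $\mathcal P$. Let $g$ be the generic dimension of $G(\pi)$. The elements $(\pi,f)$ with $\dim G(\pi)=g$ and $f\in G(\pi)$ form an irreducible variety $\mathcal I$. Denote the closure of its image in $F$ by $\mathcal F$.

We say that the solutions are *dense in* $F$ if $\mathcal F=F$. Any given nonempty Zariski open subset of $F$ then meets $G(\pi)$ for generic $\pi$. The following count is standard.

**LEMMA 3.1.** *Suppose that, for generic $(\pi,f)\in\mathcal I$, the set $\{\pi':f\in G(\pi')\}$ has codimension at least $\rho$ in $\mathcal P$. Then $\dim\mathcal F\ge g+\rho$. If $\rho=r$, then $g=\dim F-r$ and the solutions are dense in $F$.*

*Proof.* We have $\dim\mathcal I=\dim\mathcal P+g$, and the generic fiber of $\mathcal I\to\mathcal F$ has dimension at most $\dim\mathcal P-\rho$. For the last claim use $g\ge\dim F-r$. □

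For a form $f$, let $\varrho(f)$ be the dimension of the span of its slices $f(\cdot,\cdot,c)$.

**LEMMA 3.2.** *Let $F$ be a space of forms on $A\times B\times\mathbb C^t$. Let $G$ be the subspace vanishing at $M$ generic pairs, and put $\eta=\dim F-tM$. Assume the following.*

1. *Either $M\ge2tn$, or $t=2$ and all elements of $G$ vanish at $2n-2$ pairs whose first components are in general linear position, as are their second components.*
2. *For $0<\varrho<t$, the set $\{f\in F:\varrho(f)=\varrho\}$ has dimension at most $\varrho M+\max(\eta,0)$.*

*Then $\dim G=\max(\eta,0)$. If $\eta>0$ and the inequalities in 2 are strict, the solutions are dense in $F$.*

*Proof.* We first show that the pairs at which a nonzero $f\in G$ vanishes form a set of codimension $\varrho=\varrho(f)$ in $A\times B$.

Let $M\ge2tn$. The bilinear forms of rank less than $t$ form a cone of dimension less than $2tn$, so none but zero vanishes at all $M$ pairs. All nonzero slices of $f$ therefore have rank at least $\varrho$. The differentials of a basis of the slices are dependent only at singular points of some nonzero slice. These points form a set of dimension at most $\varrho-1+2(n-\varrho)<2n-\varrho$, and the claim follows.

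In the second case the claim can fail only if two independent slices have a common factor. Up to exchanging $A$ and $B$, they are then $l(a)m_1(b)$ and $l(a)m_2(b)$. Such slices vanish together at no more than $(n-1)+(n-2)$ pairs in general position.

Now let $g=\dim G>0$, and let $\varrho$ be the generic value of $\varrho(f)$ on $\mathcal I$. Lemma 3.1 gives $\dim\mathcal F\ge g+\varrho M$. If $\varrho<t$, assumption 2 yields $g\le\max(\eta,0)$. Since $g\ge\eta$, this case is impossible when $\eta>0$ and the inequalities are strict. If $\varrho=t$, then $g=\eta$ and the solutions are dense. □

## 4. Splitting into pencils

In sections 4–7 we assume $K\ge2$, $u>d$ and $0\le\Delta\le N$. We distinguish three ranges, which cover all $K\geq 2$ when $n$ is large:

- **(A)** $K(K-1)^2<n+K-1$ and $n\ge17K$;
- **(B)** $K(K-1)^2\ge n+K-1$, $K\le n^{11/10}$ and $n$ is large;
- **(C)** $K>n^{11/10}$ and $n$ is large.

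This section concerns (A) and (B).

A configuration is *special* if, for five designated indices, the vectors $a_j$ span at most three dimensions and so do the vectors $b_j$. The special configurations form an irreducible variety. It contains all configurations in which four of the five pairs form a *square* $(a,b),(a,b'),(a',b),(a',b')$. Special configurations will serve to disprove uniqueness when $\Delta=0$.

### 4.1. Distribution of the points

Write $C=C_1\oplus\dots\oplus C_K$ with $\dim C_k=2$. Let $f_k$ be the restriction of $f$ to $A\times B\times C_k$. Partition the indices into sets $S_k$ of sizes $s_k=\lceil kR/K\rceil-\lceil(k-1)R/K\rceil$. Put $q_k=n-s_k$, $\phi_0=0$ and

$$\delta_k=s_k(n-1)-u,\qquad \phi_k=\max(0,\phi_{k-1}+\delta_k),\qquad\Delta_k=2(\phi_k-\phi_{k-1}-\delta_k)\ge0 .$$

Pencil $k$ will pass $2\phi_k$ equations to pencil $k+1$. Since $R(n-1)\le Ku$, every sum $\delta_{i+1}+\dots+\delta_k$ is at most $(\lceil kR/K\rceil-kR/K)(n-1)$. Consequently

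$$0\le\phi_k<n,\qquad\phi_K=0,\qquad\sum_k\Delta_k=\Delta .$$

We also have

$$R-s_k=q_kn+\delta_k. \tag{4.1}$$

In range (A), the identity $n^2K=K(n-K+1)(n+K-1)+K(K-1)^2$ forces $R=K(n-K+1)$. Hence

$$q_k=K-1,\qquad\delta_k=-q_k^2,\qquad\phi_k=0,\qquad\Delta_k=2q_k^2>0. \tag{4.2}$$

In range (B) we have $K\ge n^{1/3}$, $s_k=n^2/(n+K-1)+O(1)$ and $\delta_k\ge-(n-1)-\Delta/(2K)$. Hence

$$s_k\ge\tfrac12n^{9/10},\qquad q_k\ge\tfrac12n^{1/3},\qquad\delta_k\ge-2n. \tag{4.3}$$

Let $m=2$ in range (A) and $m=\lfloor n^{1/5}\rfloor$ in range (B). Partition each $S_k$ into *clusters* $J$ of three kinds:

- *transfer clusters* of size $m$ or $2$, with $\sum\binom{|J|}2=\phi_k$;
- *free clusters* of size $m$;
- between $1$ and $m$ *singletons*.

There are no transfer clusters in range (A). In range (B), division of $\phi_k$ by $\binom m2$ shows that they need only $O(n^{4/5})$ indices. This leaves at least $n^{7/10}/4$ free clusters.

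### 4.2. The limit system

The pairs $(a_i,b_i)$ are generic unless stated otherwise. Give each cluster $J\subseteq S_k$ a generic vector $c_J\in C_k$, and set $c_i=c_J+\epsilon^{R+1-i}\gamma_i$ for $i\in J$. The vectors $\gamma_i\in C$ are called *directions*.

Every solution satisfies $f(a_i,b_j,c_i-c_j)=0$. Dividing by the leading power of $\epsilon$ gives the limit system

$$f\text{ is singular at }a_i\otimes b_i\otimes c_J\qquad(i\in J), \tag{4.4}$$

$$f(a_i,b_j,\gamma_i)=f(a_j,b_i,\gamma_i)=0\qquad(i,j\in J,\ j<i). \tag{4.5}$$

As *initial directions* we take $\gamma_i\in C_k\setminus\langle c_J\rangle$ in the free clusters of $S_k$, and $\gamma_i\in C_{k+1}\setminus\{0\}$ in its transfer clusters. Each equation then involves a single $f_k$, so the solution space is a direct sum $\bigoplus G_k$.

Fix $k$, write $s=s_k$ and $q=q_k$, and call the indices outside $S_k$ *foreign*. Let $F_k$ be the space of forms on $A\times B\times C_k$ that satisfy (4.4) for $i\in S_k$. Complete $(a_i)_{i\in S_k}$ and $(b_i)_{i\in S_k}$ to bases by $q$ *outer* vectors each. Let $\ell_J\ne0$ be a linear form on $C_k$ that vanishes at $c_J$. In these bases $F_k$ consists of the $n\times n$ matrices of linear forms on $C_k$ whose $(i,j)$ entry is

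- arbitrary, if $i$ and $j$ are both outer;
- a multiple of $\ell_J$, if one of them is outer and the other lies in $J$;
- a multiple of $\ell_J$, if they are distinct elements of $J$ (the *inner entries*);
- zero otherwise.

In particular,

$$\dim F_k=2qn+\sum_{J\subseteq S_k}|J|(|J|-1). \tag{4.6}$$

**LEMMA 4.1.** *Mark at most $2K-1$ foreign indices in range (A), or at most $n$ in range (B). In range (B) the marked pairs need not be generic. Let $F\subseteq F_k$ be a subspace that vanishes at the marked pairs and does not depend on the $M$ unmarked foreign pairs. Let $G\subseteq F$ be the subspace that also vanishes at the latter.*

*Then $\dim G=\max(0,\dim F-2M)$. If this is positive, the solutions are dense in $F$. A surjection $F\to\mathbb C^r$ with $r\le\dim G$ that does not depend on the unmarked foreign pairs remains surjective on $G$.*

*Proof.* We apply Lemma 3.2. Its first assumption holds because $R\ge2n-2$ in range (A), and $M\ge qn-3n\ge4n$ in range (B).

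Let $f=g(a,b)\ell(c)\in F_k$ with $\ell\neq0$. The form $\ell$ vanishes at no more than one $c_J$, and the rows and columns of $g$ that belong to the other clusters are zero. Such forms therefore depend on at most $(q+m)^2+1$ parameters.

This number is at most $M$. In range (A) we have $M\ge q(n-q)-2q-1$ and $n\ge17(q+1)$. In range (B), $qn-(q+m)^2=q(s-2m)-m^2$ exceeds $3n$ by (4.3).

For the last claim, apply the first one to the kernel of the surjection. □

Fix a singleton $o\in S_1$. In sections 4–6, $E$, $Q_f$ and $H_f$ refer to the point with this index, and $c_o=c_{\{o\}}$. For a cluster $J\neq\{o\}$, let $E_J\subseteq E$ be spanned by the $(a_i,0)$ and $(0,b_i)$ with $i\in J$. For $k\ge2$ put

$$\mathcal Q_k=\{Q\in E^*\otimes C_k^*:\ Q(E_J,c_J)=0\text{ for all clusters }J\subseteq S_k\}.$$

If $f\in F_k$ vanishes at $(a_o,b_o)$, then $Q_f\in\mathcal Q_k$.

**LEMMA 4.2.**

*(a) Take disjoint sets of foreign indices, with at most $q$ elements each and at most $s/2$ in total. The values $f(a_i,b_j,\cdot)$, for $i,j$ in a common set, can be prescribed arbitrarily by an $f\in F_k$ with zero inner entries.*

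*(b) If $k\ge2$ and these sets have fewer than $q$ elements and avoid $o$, one can in addition prescribe $f(a_o,b_o,\cdot)$. When that value is zero, one can also prescribe $Q_f\in\mathcal Q_k$.*

*(c) If $S_k$ has at least $2r$ free clusters, then any $r$ of the values $f(a_i,b_j,\cdot)$ with foreign $i,j$ can be prescribed by an $f\in F_k$.*

*Proof.* Each claim says that a linear map has the largest possible rank, so one choice of the foreign vectors suffices.

For (a), let each $a_i$ be a sum of two basis vectors from different clusters of $S_k$, using no basis vector twice. Within each set let the $b_j$ be distinct outer vectors. Each value is then a sum of arbitrary multiples of two independent forms $\ell_J,\ell_{J'}$, and different values involve different entries.

For (b), let $a_o$ and $b_o$ be outer vectors, with $b_o$ not used so far. The new data are the row of $a_o$ and the column of $b_o$, which contain none of the previous entries.

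For (c), reserve for each value two inner entries from different clusters, using no cluster twice. Let $a_i$ be the sum of the basis vectors indexing the rows reserved for values with first index $i$. Define $b_j$ in the same way from the columns. Setting all unreserved entries to zero proves the claim. □

An index is *active* if it belongs to a free cluster and is not its first element. A form $f$ *separates* an active index $i\in J$ if the linear forms $f(a_i,b_j,\cdot)$ and $f(a_j,b_i,\cdot)$, for $j\in J$ with $j<i$, are independent.

**PROPOSITION 4.3.** *We have $\dim G_k=\Delta_k$. If $\Delta_k>0$ and $q_k\ge2$, a generic element of $G_k$ separates the second element of each free cluster outside $S_k$. In range (B) there is a regular special configuration.*

*Proof.* Mark the transfer clusters of $S_{k-1}$, if any. Let $F$ consist of the forms in $F_k$ that have zero inner entries in the free clusters, vanish at the marked pairs, and satisfy the $2\phi_{k-1}$ equations (4.5) of the marked clusters. By Lemma 4.2(a), (4.1) and (4.6),

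$$\dim F-2M=2qn+2\phi_k-2\phi_{k-1}-2(R-s)=\Delta_k .$$

Lemma 4.1 gives the first claim.

For the second claim, also mark the first two elements $j<i$ of the free cluster. By Lemma 4.2(a), $f(a_i,b_j,\cdot)$ and $f(a_j,b_i,\cdot)$ are independent for generic $f$ in the resulting space $F$. The solutions are dense in that space.

For the last claim, designate five singletons from different sets $S_k$. For any given $k$, at least four of them are foreign. Mark these four and place their pairs on a generic square. By Lemma 4.2(a) the count above is unchanged. So for each $k$ the equality $\dim G_k=\Delta_k$ holds for some special choice of the pairs. By irreducibility, a generic special choice works for all $k$. Now take $\epsilon\neq0$ small. □

For a set $D$ of active indices, let $G^D=\bigoplus G_k^D$ be the space obtained by omitting the equations (4.5) with $i\in D$, the other directions keeping their initial values. The count in the preceding proof shows that $\dim G_k^D$ equals $\Delta_k$ plus the number of equations omitted in $S_k$.

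**LEMMA 4.4.** *Let the directions $(\gamma_i)_{i\in D}$ vary in $C$. Suppose that for each $i\in D$ they can be chosen so that (4.4)–(4.5) has a solution space of dimension $\Delta$ containing a form that separates $i$. Then the solution space generically has dimension $\Delta$, and the solutions are dense in $G^D$.*

*Proof.* The dimension is always at least $\Delta$, so it is generically $\Delta$. Since $\mathcal I$ is irreducible, a generic solution $f$ separates all $i\in D$. For this $f$, the omitted equations are independent linear equations in the directions. Apply Lemma 3.1 with $\rho=r$. □

We will also need explicit Hessians in the first pencil.

**LEMMA 4.5.** *Let $\Pi$ be a partial permutation matrix on the indices of the first pencil other than $o$, outer indices included. Suppose that it is supported on positions allowed in $F_1$, and that $\Pi_{\omega\omega}=1$ for some outer $\omega$. Then there is $f_1\in F_1$ such that the kernel of $H_{f_1}$ on $E\oplus C_1/\langle c_o\rangle$ is spanned by the basis vectors of the zero rows and zero columns of $\Pi$.*

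*Proof.* Put $\ell_{\{o\}}$ at $(o,\omega)$ and $(\omega,o)$, and zero elsewhere in row and column $o$. Since $\ell_J(c_o)\ne0$ for $J\ne\{o\}$, the other entries can be chosen to evaluate to $\Pi$ at $c_o$. Then

$$H_{f_1}=\sum_{i,j}\Pi_{ij}\alpha_i\beta_j+(\alpha_\omega+\beta_\omega)\ell_{\{o\}}(\gamma).$$

The ternary form $xy+xz+yz$ is nondegenerate, which gives the claim. □

## 5. Few slices

**PROPOSITION 5.1.** *In range (A) the hypothesis of Proposition 2.2 holds.*

*Proof.* All free clusters have two elements, and each $S_k$ has at least $(s-2)/2$ of them. Let $D$ be the set of all active indices.

*Step 1: the solutions are dense in $G^D$.* For $K\ge3$ this follows from (4.2), Proposition 4.3 and Lemma 4.4.

Let $K=2$, so that $q=1$ and $\dim G_k=2$. For a foreign free cluster $\{i,j\}$, the map

$$G_k\to C_k^*,\qquad f\mapsto f(a_i,b_j,\cdot) \tag{5.1}$$

is onto. Indeed, take $a_i,b_j$ outer, and let each of $a_j,b_i$ be a sum of two basis vectors from different clusters. The values at $(a_i,b_i)$, $(a_j,b_j)$ and $(a_i,b_j)$ can then be prescribed with zero inner entries, and Lemma 4.1 applies.

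Label a free cluster $J\subset S_1$ as $\{1,2\}$. By (5.1) there are $f_2\in G_2$ and $\gamma\in C_2$ with $f_2(a_1,b_2,\gamma)\ne0$. Add $\gamma$ to the direction $\gamma_2$. The system becomes block triangular: $f_2$ lies in $G_2$ and prescribes the two inner entries of $f_1$ in $J$. Since $\dim G_1^{\{2\}}=\dim G_1+2$, these entries can take any values. The solution space therefore still has dimension $\Delta$. It contains a form $(f_1,f_2)$ in which the two entries are $\mu\ell_J$ and $\nu\ell_J$ with $\mu\ne0$.

For a free cluster $\{i,j\}\subset S_2$, scale its four vectors to have outer coordinate $1$ in the bases of the first pencil. Put $\alpha=a_i-a_j$ and $\beta=b_i-b_j$. Then

$$f_1(a_i,b_j,\cdot)+f_1(a_j,b_i,\cdot)=-f_1(\alpha,\beta,\cdot)=-(\mu\alpha_1\beta_2+\nu\alpha_2\beta_1)\ell_J .$$

The ratios $\alpha_1\beta_2:\alpha_2\beta_1$ of different clusters are different, so this sum is nonzero for some cluster. Adding an element of $G_1$ leaves the sum unchanged and, by (5.1), changes the first summand arbitrarily. Hence some solution separates the active index of that cluster.

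For generic pairs and directions all free clusters play the same role. The hypothesis of Lemma 4.4 thus holds for every active index.

*Step 2: $G^D$ contains a rigid form.* In the first pencil, take the permutation matrix that exchanges the two elements of every free cluster and fixes all other indices. Delete $q$ of its nonzero entries: that of the singleton other than $o$, if there is one, and otherwise entries from distinct free clusters. Let $A_*$ and $B_*$ be spanned by the basis vectors of the resulting zero rows and zero columns, and put $E_*=A_*\oplus B_*$. Its dimension is $2q=p-2$.

Let $F\subseteq F_1$ consist of the forms in which these rows and columns are zero. By Lemma 4.5, a generic $f_1\in F$ has $\ker H_{f_1}=E_*$. With no marked indices,

$$\dim F-2M\ge 2qn+(s-2)-2q(q+1)-2(qn-q^2)=s-2-2q>0 .$$

By Lemma 4.1, $G_1^D$ contains such an $f_1$.

For $k\ge2$, mark $o$ and the indices of the zero rows and columns. There are at most $2q+1=2K-1$ of them. Consider the values at the marked pairs, at $(a_i,b_o)$ for the zero rows $i$, and at $(a_o,b_j)$ for the zero columns $j$. These are at most $4q+1$ values, and $2(4q+1)\le(s-2)/2$ because $n\ge17K$. Also $\dim G_k^D\ge s-2\ge4q$. By Lemmas 4.2(c) and 4.1, the restriction of $Q_{f_k}$ to $E_*\times C_k$ can be prescribed within $G_k^D$.

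Choose the $f_k$ so that $Q_f$ pairs $E_*$ perfectly with $C'=C_2\oplus\dots\oplus C_K$. Let $v\in\ker H_f$. Pairing $v$ with $E_*$ shows that its component in $C'$ is zero. Hence $v\in\ker H_{f_1}=E_*$, and pairing with $C'$ gives $v=0$.

Rigidity is an open condition. By Step 1, some limit system with a solution space of dimension $\Delta$ has a rigid solution. Taking $\epsilon\ne0$ small completes the proof. □

## 6. A moderate number of slices

We use the following observation of Flanders [8]. Suppose that $L_0$ has maximal rank in an affine space $L_0+\mathcal L$ of bilinear forms. If $v$ and $v'$ lie in its left and right kernels, then $L(v,v')=0$ for all $L\in\mathcal L$. Otherwise $L_0+\epsilon L$ would have larger rank for small $\epsilon\neq 0$.

**PROPOSITION 6.1.** *In range (B), if $\Delta>0$, the hypothesis of Proposition 2.2 holds.*

*Proof.* As in section 5, let $D$ be the set of all active indices. It suffices to show that the solutions are dense in $G^D$ and that $G^D$ contains a rigid form.

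*Step 1: density.* Choose $k_0$ with $\Delta_{k_0}>0$. Let $D_0$ consist of the second elements of the free clusters outside $S_{k_0}$. By Proposition 4.3 and Lemma 4.4, the solutions are dense in $G^{D_0}$ when these directions vary. For $k\ne k_0$ we have $\dim G_k^{D_0}\ge n^{7/10}/2\ge2m^2$.

Let $J$ be any free cluster, and let $k\ne k_0$ be such that $J\not\subseteq S_k$. Mark $J$ together with the transfer clusters of $S_{k-1}$. By Lemmas 4.2(a) and 4.1, the values $f_k(a_i,b_j,\cdot)$ for distinct $i,j\in J$ can be prescribed within $G_k^{D_0}$. There are at least $K-2\ge m$ such $k$. A generic element of $G^{D_0}$ therefore separates every active index. A second application of Lemma 4.4 gives density in $G^D$.

*Step 2: rigidity.* In the first pencil, permute each cluster with more than one element cyclically. Exchange each singleton other than $o$ with an outer index of its own, and fix the remaining outer indices. This is possible since $m<q_1$. By Lemmas 4.5 and 4.1, some $f_1\in G_1^D$ has a nondegenerate Hessian on $E\oplus C_1/\langle c_o\rangle$. Fix this $f_1$.

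For $k\ge2$ we have $\dim G_k^D\ge m(m-1)n^{7/10}/4>2d$. By Lemmas 4.2(b) and 4.1, the map $G_k^D\to\mathcal Q_k$ is onto. Choose the $f_k$ so that the $Q_k=Q_{f_k}\in\mathcal Q_k$ are generic.

Suppose that $f$ is not rigid. Take $0\ne(\xi',\gamma)\in\ker H_f$, and write $\gamma^k$ for the components of $\gamma$.

- If $\xi'\ne0$, put $\xi=\xi'$ and apply Flanders' observation to $H_f$.
- If $\xi'=0$, then $Q_f(\cdot,\gamma)=0$. Since $Q_f$ has rank less than $d$, there is $\xi\ne0$ with $Q_f(\xi,\cdot)=0$. Apply the observation to $Q_f$.

In both cases $\xi\neq0$, $\xi'\in\langle\xi\rangle$, and

$$Q(\xi,\gamma^k)=0\qquad\text{for all }k\ge2\text{ and }Q\in\mathcal Q_k. \tag{6.1}$$

The spaces $E_J$, $J\subseteq S_k$, are independent. Hence, for $\gamma^k\ne0$, the linear form $Q(\cdot,\gamma^k)$ ranges over all of $E^*$ unless $\gamma^k\in\langle c_J\rangle$ for some $J$. In that case it ranges over the annihilator of $E_J$.

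By (6.1), each nonzero $\gamma^k$ with $k\ge2$ thus gives a cluster $J\subseteq S_k$ with $\gamma^k\in\langle c_J\rangle$ and $\xi\in E_J$. Two different spaces $E_J$ meet only in zero, so there is at most one such $k$.

If there is none, then $(\xi',\gamma^1)$ is a nonzero vector in $\ker H_{f_1}$, which is impossible. If there is one, the kernel equation says that $Q_k(\cdot,c_J)$ lies in the image of $E_J\oplus C_1/\langle c_o\rangle$ in $E^*$ under the polarization of $H_{f_1}$. This image does not depend on $Q_k$ and has dimension at most $2m+1$. But $Q_k(\cdot,c_J)$ is generic in a space of dimension at least $d-2m>2m+1$. This contradiction shows that $f$ is rigid. □

## 7. Many slices

In range (C) a pencil may contain too few points to form the clusters. We use thicker blocks and obtain the free parameters from the first mode.

From $Nu=n^2d+\Delta$ we get $N(u-1)\le n^2d$. Hence

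$$\Delta\le N\le n^2,\qquad u\le n^{19/10}+1,\qquad 1<\tau:=u/d\le n^{9/10}. \tag{7.1}$$

A *block* consists of a space $\mathbb C^P$ and $\sigma$ *own* indices $j$ with vectors $c_j\in\mathbb C^P$, where

$$100d\le P<200d,\qquad0\le Pu-\sigma d\le d .$$

The other indices are *foreign*. The solutions of the block are the forms on $A\times B\times\mathbb C^P$ that vanish at all $R$ pairs and are singular at the own points. Note that $P\le\sigma\le200u$, since $\tau\geq1+1/d$.

Put $h=\lceil n/(8\tau)\rceil$ and $w=\lceil2\tau\rceil$, so that $hw<n/2$. Split the coordinates as

$$A=A_0\oplus A_1\oplus\dots\oplus A_h,\qquad B=B_0\oplus\langle v_1,\dots,v_h\rangle,$$

where $\dim A_i=w$ for $i\ge1$. Fix a foreign index $o$ and place the pairs as follows.

- For each $i\geq1$, use $n-w$ foreign pairs $(a,v_i)$, with $a$ running over the basis vectors outside $A_i$.
- Let four foreign pairs form a square of basis vectors in $A_0\times B_0$.
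- For own $j$ and for $j=o$, take $b_j\in B_0$ and $a_j=a_j^0+\epsilon\sum_i\alpha_{ji}$, with $a_j^0\in A_0$ and $\alpha_{ji}\in A_i$.
- Keep the remaining $M$ pairs generic. By (7.1), $M\ge n^2/2$.

Every solution satisfies $f(a_j,v_i,\cdot)=\epsilon f(\alpha_{ji},v_i,\cdot)$. Let $G^+$ be the space of forms that vanish at all pairs for $\epsilon=0$ and satisfy $f(a_j^0,B_0,c_j)=0$ and $f(A,b_j,c_j)=0$ for own $j$. A limit system consists of the equations of $G^+$ together with

$$f(\alpha_{ji},v_i,c_j)=0\qquad(j\text{ own},\ 1\le i\le h). \tag{7.2}$$

In the matrix of $Q_f$ at the pair $o$, divide the rows that belong to $v_1,\dots,v_h$ by $\epsilon$. They become $f(\alpha_{oi},v_i,\cdot)$. Let $Q_f^0$ be the resulting $d\times P$ matrix at $\epsilon=0$.

**LEMMA 7.1.** *For generic data of this shape, $\dim G^+=Pu-\sigma(d-h)$, and some $f\in G^+$ has $\operatorname{rank}Q_f^0=d$. No nonzero $f\in G^+$ satisfies $f(\cdot,v_i,\cdot)=0$ for all $i$.*

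*Proof.* Split $\mathbb C^P$ into $d$ *layers* of dimensions between $100$ and $200$. Distribute the own indices among the layers in proportion to their dimensions, rounding up or down, and take each $c_j$ generic in its layer. A layer of dimension $t$ gets $s$ indices, where

$$s\ge t,\qquad\tau t-2\le s\le\tau t+1 .$$

The space $G^+$ is now a direct sum over the layers. In one layer we add to its equations either

- (I) the $d$ equations $Q_f^0c_o=0$, where $c_o$ denotes an auxiliary generic vector of the layer, or
- (II) the equations $f(\cdot,v_i,\cdot)=0$ for all $i$.

We show that the equations of system (I) are independent and that system (II) has only the zero solution. In either case, let $F$ be the space obtained by omitting the $M$ generic pairs.

For the $s$ indices of the layer and for $o$, specialize the $a_j^0$ to distinct basis vectors and the $b_j$ to distinct basis vectors, avoiding the square. Take the $\alpha_{oi}$ to be basis vectors. Put the own pairs of the other layers at distinct unused matrix positions of $A_0\times B_0$, outside these rows and columns. There is room by (7.1).

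Then $F$ consists of matrices of linear forms supported on $M+u'$ positions, where $u'=u$ in (I) and $u'=u-hw$ in (II). Each own index $j$ of the layer requires $d_j=d-h$ entries to vanish at $c_j$. In (I) the index $o$ does the same with $d_o=d$. Two indices share two positions, and no three share a position. Thus

$$\eta=\dim F-tM=tu'-\sum_jd_j .$$

Since $\tau h\ge n/8$, we find

$$\eta\ge sh-2d>8n\ \text{ in (I)},\qquad\eta\le2d-(t-1)\tau h<-8n\ \text{ in (II)}.$$

We verify assumption 2 of Lemma 3.2. A form with $\varrho(f)=\varrho$ vanishes on $A\times B\times\kappa$ for a subspace $\kappa$ of dimension $k=t-\varrho$, which contains at most $k$ of the $c_j$. The choice of $\kappa$ and the shared positions contribute $O(\tau^2)$ dimensions. The set of these forms therefore has dimension at most

$$\varrho M+\theta+O(\tau^2),\qquad\theta=\varrho u'-\sum_{c_j\notin\kappa}d_j ,$$

maximized over $\kappa$.

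In (I), $\theta=\eta-ku+\sum_{c_j\in\kappa}d_j$. Unless $\kappa=\langle c_o\rangle$, this gives

$$\theta\le\eta-(u-d+h)\le\eta-\tau n/32 .$$

The last inequality uses $h\ge n/16$ if $\tau\le2$, and $u-d\ge u/2$ otherwise. For the single subspace $\kappa=\langle c_o\rangle$, the other $c_j$ stay pairwise independent modulo $\kappa$. There is then no error term, and $\theta=\eta-(u-d)<\eta$.

In (II),

$$\theta\le\varrho u'-(s-k)(d-h)=\frac{\varrho}{t}\eta-k\Big(\frac st-1\Big)(d-h)\le-\frac n{25}-\Big(\frac st-1\Big)n\le-\frac{\tau n}{26}.$$

Since $\tau\le n^{9/10}$, the error term is absorbed in both cases. Also $M\ge2tn$. Lemma 3.2 proves the assertions about (I) and (II). They persist for generic pairs, and so hold in all layers at once.

By (I), $G^+$ has the stated dimension, and in each of the $d$ layers the vector $Q_f^0c_o\in\mathbb C^d$ can be prescribed. Choosing these vectors independent gives rank $d$. System (II) gives the last claim. The stated dimension is the smallest possible, so all three claims persist for generic $c_j\in\mathbb C^P$. □

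**LEMMA 7.2.** *There are data, with four given foreign pairs forming a square, for which the solutions of the block form a space of dimension $Pu-\sigma d$. If this number is positive, the data can be chosen so that some solution has $\operatorname{rank}Q_f=d$ at the pair $o$.*

*Proof.* Let $G(\alpha)\subseteq G^+$ be defined by the $\sigma h$ equations (7.2). Its dimension is at least $Pu-\sigma d\ge0$. If it is generically zero, the limit system has the required dimension.

Otherwise take $0\ne f\in G(\alpha)$ for generic data. The $c_j$ span $\mathbb C^P$. By the last claim of Lemma 7.1, the linear form $f(\cdot,v_i,c_j)$ is therefore nonzero for some $(j,i)$. It vanishes on all summands of $A$ other than $A_i$, so it is nonzero on $A_i$.

The family of data is irreducible. It is invariant under permutations of the own indices and under permutations of the $(A_i,v_i)$. Hence, for a generic solution, $f(\cdot,v_i,c_j)$ is nonzero on $A_i$ for every $(j,i)$. For this $f$, the equations (7.2) are independent in the $\alpha_{ji}$.

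By Lemma 3.1, $\dim G(\alpha)=Pu-\sigma d$ and the solutions are dense in $G^+$. By Lemma 7.1, one of them has $\operatorname{rank}Q_f^0=d$. In both cases it remains to take $\epsilon\ne0$ small. □

**PROPOSITION 7.3.** *In range (C) there is a regular special configuration. If $\Delta>0$, the hypothesis of Proposition 2.2 holds.*

*Proof.* Split $C$ into summands of dimension $100d$ and one summand of dimension $P\in[100d,200d)$. There are at least five summands. Put $100u$ of the $c_j$ in each summand of the first kind. This leaves $(Pu-\Delta)/d$ of them for the last summand, a nonnegative number by (7.1). The equations decouple over the summands.

Each summand of the first kind is a block whose expected solution space is zero. In the last summand, temporarily make further indices own until $0\le Pu-\sigma d\le d$, keeping this number positive if $\Delta>0$. Dropping the extra equations afterwards preserves independence and loses no solution.

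By Lemma 7.2, for generic pairs the equations of all summands are independent. If $\Delta>0$, the last summand supplies a solution with $\operatorname{rank}Q_f=d$ at one point.

Finally, designate five indices from different summands. For each summand at least four of them can be kept foreign and placed on a square. By Lemma 7.2 and irreducibility, generic special pairs work for all summands at once. □

## 8. Generic uniqueness with a partial Hermitian symmetry

Call a configuration *Hermitian* if it has the form (1.4). The main result, Theorem 8.3, needs two more lemmas. Both hold for any value of $p$.

**LEMMA 8.1.** *A nonzero polynomial in $(a,b,c)\in\mathbb C^l\times\mathbb C^l\times\mathbb C^{l'}$ is nonzero at $(a,\bar a,c)$ for almost all $a\in\mathbb C^l$ and $c\in\mathbb R^{l'}$.*

*Proof.* The substitution $a=x+\sqrt{-1}\,y$, $b=x-\sqrt{-1}\,y$ is invertible. A nonzero polynomial in $(x,y,c)$ is nonzero at almost all real arguments. □

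The next proof starts from the known fact that a generic $3\times3\times5$ tensor has six decompositions, see [2] and [10, Theorem 2.1].

**LEMMA 8.2.** *Suppose that $\Delta=0$ and that there is a regular special configuration. Then (1.4) is nonunique on a nonempty open set of Hermitian configurations.*

*Proof.* The rank-1 $3\times3$ matrices form a variety of dimension $4$ and degree $6$ in $\mathbb P^8$. A generic $\mathbb P^4$ meets it in six points, any five of which span that $\mathbb P^4$. In particular, five generic points of the variety span a generic $\mathbb P^4$.

Take a generic special configuration with designated indices $1,\dots,5$, and put $z_j=a_j\otimes b_j$. Up to scaling, $\langle z_1,\dots,z_5\rangle$ contains exactly one further rank-1 matrix $z'=z_1+\sum_{j=2}^5\lambda_jz_j$. We have

$$\sum_{j=1}^5z_j\otimes c_j=z'\otimes c_1+\sum_{j=2}^5z_j\otimes(c_j-\lambda_jc_1). \tag{8.1}$$

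Replacing the terms on the left by those on the right is a birational involution of the irreducible variety of special configurations. A generic special configuration and its image are therefore both regular.

Parametrize the designated vectors by $a_j=Ua_j'$ and $b_j=Vb_j'$, with $U,V\in\mathbb C^{n\times3}$. By Lemma 8.1, the generic configuration can be taken Hermitian. Conjugate transposition then fixes $z_1,\dots,z_5$, and hence the sixth point. So the $\lambda_j$ are real and $z'=\pm a\otimes\bar a$. After absorbing the sign into $c_1$, the second configuration is Hermitian too.

Both configurations are regular and $\Delta=0$. At each of them, summation is thus a local diffeomorphism from the Hermitian configurations to the real space of tensors with Hermitian slices. All such tensors near the common sum have two different decompositions. □

**THEOREM 8.3.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$, $K\ge2$ and $R\ge1$. The partially Hermitian CPD (1.3) is generically unique if and only if*

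$$R\le(n-1)^2\quad\text{and}\quad R(n+K-1)<n^2K. \tag{8.2}$$

*If (8.2) fails, the decomposition is nonunique on a nonempty open set of factors.*

*Proof.* We begin with sufficiency. A nonunique decomposition stays nonunique when a term is added, so we may take the largest $R$ that satisfies (8.2). By Lemma 8.1 it is enough to prove uniqueness for generic unconstrained points.

If $\Delta>N$, maximality gives $R=(n-1)^2$. Then $\Delta-N=d(p-R-1)$, so $R<p$. The slices of the tensor span the same space as the $a_j\otimes b_j$, and Lemma 2.1 gives uniqueness. If $0<\Delta\le N$, one of Propositions 5.1, 6.1 and 7.3 applies, and Proposition 2.2 gives uniqueness.

Now suppose that (8.2) fails. There are three cases.

*Case 1: $\Delta<0$ or $u<d$.* No configuration is regular. This is clear if $\Delta<0$. If $u<d$, the $(d+1)$-dimensional space $A\otimes b_1+a_1\otimes B$ and the $R-1$ matrices $a_j\otimes b_j$, $j\geq2$, are dependent. Tensoring a relation with $c_1$ gives a relation among the tangent spaces.

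The tangent space to the Hermitian points is a real form of the complex tangent space, so the differential of the real summation map is nowhere injective. On the open set where its rank is maximal, the fibers have positive dimension.

*Case 2: $\Delta=0$ and $u>d$.* By (4.2) we are not in range (A). Proposition 4.3 or 7.3 gives a regular special configuration, and Lemma 8.2 applies.

*Case 3: $u=d$.* Here $R=(n-1)^2+1$. First take $p=R$, so that $\Delta=0$, and let the $c_j$ be a basis. Regularity means that, for each $j$, no nonzero bilinear form is singular at $(a_j,b_j)$ and vanishes at the other pairs.

For a given $j$, place this pair at matrix position $(1,1)$. Let the others fill the complementary $(n-1)\times(n-1)$ block, with four designated pairs forming a square. This special choice satisfies the condition for $j$. By irreducibility there is a regular special configuration.

By Lemma 8.2, for an open set of $(a_j)$ the span of the $a_j\otimes\bar a_j$ has a second basis of Hermitian rank-1 matrices, not obtained by scaling and permuting the first. Expanding in this basis gives a second decomposition of (1.3) for every $K$ and all nonzero $w_j$. □

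The second inequality of (8.2) says that $K>R(n-1)/(n^2-R)$. For large $n$ and $n<R\le(n-1)^2$, the least number of covariance matrices that generically identifies $R$ sources in the model (1.3) is thus exactly

$$\left\lfloor\frac{R(n-1)}{n^2-R}\right\rfloor+1 .$$

Both (1.1) and [7] ask for $R/2$ matrices. For example, with $K=n$ they allow $2n$ sources, whereas the exact limit is $\lceil n^3/(2n-1)\rceil-1$.

Range (A) has explicit constants. The proof shows that Theorem 8.3 holds whenever $K\geq2$ and $n\ge\max(K^3,17K)$. Combined with [5, Theorem 1.1], this makes (8.2) sufficient for every $n$ when $K=2$ or $K=3$, apart from $(n,K,R)=(4,2,6)$.

Omitting the passage to Hermitian configurations shows that, for $n\ge n_0$ and $K\ge2$, condition (8.2) also characterizes generic uniqueness of the unstructured complex CPD of format $n\times n\times2K$.

## 9. Conclusion

For all sufficiently large $n$ and every $K\ge2$, we replaced the sufficient condition (1.1) by the necessary and sufficient condition (1.2). Uniqueness up to the last admissible rank was obtained from degenerations that lose no equation and leave enough freedom to make a solution rigid. At the next rank, either the decomposition moves in a family, or a second Hermitian decomposition exists on an open set. For each $n<n_0$, the case $2K\ge(n-1)^2$ of the sufficiency statement is covered by [7], so that statement remains open for only finitely many formats.
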